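# Long Parse Trees of Length-Dependent Stochastic Context-Free Grammars Need Not Obey a Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weinberg and Nebel use length-dependent stochastic context-free grammars with finitely many length intervals, so their rule probabilities are constant from some length on. We ask whether the probability that a parse tree of length $n$ has a given finite-state property then settles as $n$ grows. For ordinary stochastic grammars it does, up to periodicity. We consider length-dependent grammars with rational probabilities and a single branching right-hand side, subject to some non-degeneracy conditions. For every fixed grammar of this class such a probability can oscillate between 0 and 1 along every arithmetic progression. The limits that occur are exactly the limit-computable reals in $[0,1]$, and deciding convergence is $\Pi^0_3$-complete. The same holds for three of the four RNA grammars of Weinberg and Nebel, given non-degenerate rational probabilities. It also holds for random binary search trees, for which the monadic second-order convergence law therefore fails and sparseness of regular tree languages is undecidable.

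**Keywords:** stochastic context-free grammar; length-dependency; tree automaton; limit law; random binary search tree

## 1. Introduction

The secondary structure of an RNA molecule can be written as a word in which dots stand for unpaired bases and matching brackets for base pairs. A stochastic context-free grammar (SCFG) for these words is a model of random structures ([1]). One way to judge such a model is to work out which motifs it produces in long molecules ([2]).

Weinberg and Nebel ([3], see also [4]) introduced length-dependent SCFGs (LSCFGs), in which the probability of a rule may vary with the length of the subword it generates. They made two choices to keep the model small. Lengths are grouped into finitely many intervals, and the length available to a rule is divided uniformly at random among the symbols on its right-hand side.

The last interval is unbounded, so all long subwords are generated with the same rule probabilities. It is natural to expect that the model then stabilises. To make this precise, take a property of parse trees that a finite tree automaton can check, and let $p_n$ be its probability at length $n$. Does $p_n$ converge, and can the limit be computed?

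For an ordinary cycle-free SCFG the relevant generating functions solve a positive polynomial system. On the residue classes of a suitable modulus their coefficients eventually vanish or are asymptotic to expressions $c\gamma^n n^{\beta}$ ([5]). Hence $p_n$ converges on each class on which it is defined. Related results are the convergence law of Woods for monadic second-order logic on uniform rooted trees ([6]) and the zero-one law for uniform and preferential attachment trees ([7]). The closest work is that of Eickmeyer and Schindling ([8]). They decide in linear time whether $p_n\to0$ for uniform binary trees, and observe that their criterion fails for random binary search trees. We know of no earlier treatment of the question for LSCFGs.

We show that the uniform division of lengths changes the answer completely. Fix an LSCFG with rational probabilities, finitely many intervals and one branching right-hand side, which is non-degenerate in the sense of Definition 2. Then for every computable sequence of rationals in $[0,1]$ there is a property whose probabilities $p_n$ have the same lower and upper limit as that sequence.

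Several ingredients are known. Evaluating a random tree from the leaves upwards in continuous time solves a quadratic differential equation, an idea due to Wild and McKean ([9,10]; see [11] for a general theory). Polynomial differential equations can simulate machines ([12,13]). Bounded polynomial systems can be turned into pairwise interaction rules by rescaling time and taking products of state spaces ([14,15]). Section 3 gives self-contained versions of the last two facts in the form we need.

The main new step is in Section 4. Our automaton is deterministic, the trees carry no random labels, and the grammar is prescribed, including its probabilities at short lengths. We show that the automaton can nevertheless carry out any rational interaction rule *exactly*, up to a change of time. Section 5 applies this to RNA grammars and to binary search trees.

## 2. Formal Definitions

We first recall the model of [3]. The distribution of the total length is omitted, since we always condition on that length.

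**Definition 1.** An LSCFG is a context-free grammar with a probability $P(r,l)$ for each rule $r$ and each $l\in\mathbb N=\{0,1,\dots\}$. For a fixed left-hand side and fixed $l$ these sum to 0 or 1.

The length $|\Delta|$ of a parse tree is the length of its terminal word. The length of a node or rule application is that of the subtree rooted there. A *$C$-tree* is a full parse tree with root $C$ in which every rule has positive probability at the length at which it is applied. We write $\Lambda_C$ for the set of lengths of $C$-trees.

Let $c_{\beta,l}$ count the ways to distribute the length $l$ over the symbols of $\beta$, giving 1 to each terminal and an element of $\Lambda_C$ to each intermediate symbol $C$. The probability $P(\Delta)$ is the product of $P(C\to\beta,l)/c_{\beta,l}$ over all rule applications in $\Delta$.

All our grammars are *cycle-free*, that is, there is no derivation $C\Rightarrow^+C$. They have finitely many trees of each length. A rule is *linear* if its right-hand side contains exactly one intermediate symbol.

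**Definition 2.** A cycle-free LSCFG is a *fork grammar* if it has the following properties.

- **(F1)** Exactly one right-hand side $\alpha$ contains more than one intermediate symbol. It consists of $d$ terminals and two intermediate symbols, first $A$ and then $B$, possibly equal. Moreover $d\ge1$ or $0\notin\Lambda_A$. An application of a rule $C\to\alpha$ is called a *fork*.
- **(F2)** All probabilities are rational, and $P(r,l)$ has a constant value $P(r)$ for all large $l$.
- **(F3)** Each $\Lambda_C$ is cofinite, and for $l\in\Lambda_C$ the $C$-trees of length $l$ have total probability 1.
- **(F4)** Every intermediate symbol $C$ has a *chain*. This is a derivation from $C$ consisting of zero or more linear rules followed by a fork, all with $P(r)>0$.
- **(F5)** Put $e=d-1+|\mathbb N\setminus\Lambda_A|+|\mathbb N\setminus\Lambda_B|$. If the linear rules of a chain from $C$ introduce $j$ terminals, then $\Lambda_C$ contains every $l\ge e+j$.

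By (F1) we have $e\geq 0$, and counting gives $c_{\alpha,l}=l-e$ for large $l$.

A *tree automaton* has finitely many states. It determines the state of a node from the rule applied there and the states of the children, and accepts according to the state of the root. These automata recognise exactly the properties definable in monadic second-order logic ([16]). We write $p_{C,n}$ for the total probability of the accepted $C$-trees of length $n$, and $p_n=p_{S,n}$ for the start symbol $S$.

**Definition 3.** A *target* is a computable sequence $(q_k)_{k\ge1}$ of rationals in $[0,1]$, given by a program. A function *follows* the target if it has the same lower limit and the same upper limit at infinity.

A function $g:(0,\infty)\to[0,1]$ is *slow* if $g(sx)-g(x)\to0$ as $x\to\infty$, uniformly for $s$ in compact subsets of $(0,\infty)$.

An LSCFG is *universal* if from every target one can compute a tree automaton with $p_n=g(n)+o(1)$, where $g$ is slow and follows the target.

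In this definition the grammar and its probabilities stay fixed. Only the automaton varies.

## 3. Computing with Mixing Systems

**Definition 4.** A *mixing system* consists of a finite set $V$, an element $v_0\in V$, a subset $F\subseteq V$, and a rational probability distribution $v*w$ on $V$ for each $v,w\in V$. We identify elements with point masses and extend $*$ bilinearly. The *trajectory* is the solution of

$$\mu'=\mu*\mu-\mu,\qquad \mu(0)=v_0,\tag{1}$$

and the *output* is $f(t)=\mu(t)(F)$.

The trajectory is unique, exists for all $t\ge0$ and consists of probability distributions ([11], Theorem 1). Equation (1) need not lead to an equilibrium. For instance, if $v*w$ is the winner in rock-paper-scissors, the product of the three probabilities is conserved and the solutions circle around the uniform distribution.

To obtain an output that follows a given target, we first build a differential equation in a cube. We use the two-phase clock of Branicky ([12]) and error correction by the sine function as in [13], arranged so that all constants are rational.

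**Lemma 1.** From a target one can compute $D$ and polynomials $U_0,\dots,U_D\in\mathbb Q[\omega_1,\dots,\omega_D]$ with the following property. The solution of $\omega_i'=U_i(\omega)/U_0(\omega)$, $\omega_i(0)=1/2$, exists for all $t\geq0$, stays in $(0,1)^D$ and avoids the zeros of $U_0$. Furthermore $\omega_1$ follows the target and $\omega_D\to1$.

*Proof.* Consider a program with two counters that are only ever incremented. Its *ratio* is the first counter divided by the sum of both. In round $k$ it computes $q_k$. It then increments the first counter if the ratio is undefined or below $q_k$, and the second otherwise. It does so at least once, and repeats until the ratio is within $1/k$ of $q_k$.

An increment in round $k$ changes the ratio by at most $1/k$. So the round ends, and for $k\ge2$ the ratio stays within $1/(k-1)$ of the interval between $q_{k-1}$ and $q_k$. Hence the ratio follows the target.

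Implement the program as a counter machine ([17]), storing the control state in additional counters with values 0 and 1. Its configurations $\gamma_j\in\mathbb N^r$ can be taken to satisfy $\gamma_0=0$ and $\gamma_{j+1}=\gamma_j+s(J_j)$. Here $J_j$ is the set of zero coordinates of $\gamma_j$, and $s$ is a table with values in $\{-1,0,1\}^r$. Coordinates 1 and 2 are the two counters above.

Choose an integer $M$ with
$$13r4^{-M}\le\tfrac1{20},\qquad 16\pi M2^{-M}\le\tfrac1{100},\qquad 7\exp(-\sqrt M)\le\tfrac1{100}.$$
For $x\in\mathbb R^r$ put $\zeta_i=1/(1+x_i^{2M})$ and
$$\Psi(x)=x-\sin x+\frac{44}{7}\sum_J s(J)\prod_{i\in J}\zeta_i\prod_{i\notin J}(1-\zeta_i),$$
with the sine taken coordinatewise. In the maximum norm, $\|\Psi(x)-x\|\le8$ for all $x$. If $\|x-2\pi\gamma_j\|\le1/2$, the weight of $J_j$ in the sum is at least $1-r4^{-M}$. Using $|u-\sin u|\le|u|^3/6$ we then get

$$\|\Psi(x)-2\pi\gamma_{j+1}\|\le\tfrac1{48}+\left|\tfrac{44}7-2\pi\right|+13r4^{-M}\le\tfrac1{10}.\tag{2}$$

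Let $\psi(t)=M\big((1+\sin t)/2\big)^M$. Then $\psi(t)\le M2^{-M}$ whenever $\sin t\le0$. Also $\psi(t)\ge3M/4$ for $|t-\pi/2|\le M^{-1/2}$, so $\int_0^\pi\psi\ge\sqrt M$. Consider
$$x'=\psi(-t)(y-x),\qquad y'=\psi(t)(\Psi(x)-y),\qquad x(0)=y(0)=0.$$
The right-hand sides grow at most linearly, so the solution is global. We claim that at time $2\pi j$ both $x$ and $y$ are within $1/4$ of $2\pi\gamma_j$. Assume this for some $j$ and consider the next period.

*First half of the period.* As long as $\|x-2\pi\gamma_j\|\le1/2$, the vector $y$ is a weighted average of its starting value and of points satisfying (2). Hence $\|y-x\|\le7$, and $x$ moves by at most $7\pi M2^{-M}\le 1/100$. The condition on $x$ therefore persists. At the end the starting value of $y$ has weight at most $\exp(-\sqrt M)$, so $\|y-2\pi\gamma_{j+1}\|\le0.11$.

*Second half of the period.* As long as $\|y-2\pi\gamma_{j+1}\|\le1/5$, the same averaging gives $\|x-2\pi\gamma_{j+1}\|\le7$. Hence $\|\Psi(x)-y\|\le16$, and $y$ moves by at most $1/100$, so this condition persists too. At the end $\|x-2\pi\gamma_{j+1}\|\le0.21$.

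This proves the claim and shows that $\|x-2\pi\gamma_{j+1}\|\le7$ throughout the period. The sum of the first two counters tends to infinity. Thus
$$\omega_1=\frac{x_1+8}{x_1+x_2+16}$$
starts at $1/2$, stays in $(0,1)$ and follows the target.

The functions $x_i$, $y_i$, $\sin x_i$, $\cos x_i-1$, $\sin t$, $\cos t-1$ and $t$ vanish at time 0. They satisfy an autonomous system whose right-hand sides are rational over $\mathbb Q$. Write these functions as $\chi(\omega_2),\dots,\chi(\omega_D)$, with $t$ last, where $\chi(u)=1/(1-u)-1/u$. The map $\chi$ is a rational bijection from $(0,1)$ to $\mathbb R$ with $\chi'>0$ and $\chi(1/2)=0$. So $\omega_1',\dots,\omega_D'$ are rational functions of $\omega$ whose denominators do not vanish on the solution. Take the product of these denominators as $U_0$. □

Next we represent each $\omega_i$ by a row of independent bits. This is a variant of the product construction of Huang and Huls ([15]).

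**Lemma 2.** From a target one can compute a mixing system whose output $f$ follows the target and satisfies $f'(t)\to0$.

*Proof.* Take the system of Lemma 1. Put $\Pi=\prod_j\omega_j(1-\omega_j)$ and define the polynomials $H_i=U_0U_i\Pi/(\omega_i(1-\omega_i))$. Let $k$ exceed all their degrees, and let $V$ be the set of $D\times k$ matrices of bits. Let $\pi_\omega$ be the distribution on $V$ with independent bits, those in row $i$ having mean $\omega_i$.

Replacing each power $\omega_j^a$ in $H_i$ by $v_{j1}\cdots v_{ja}$ gives a function $h_i:V\to\mathbb Q$. It does not involve the last column, and its mean under $\pi_\omega$ is $H_i(\omega)$. Let $h_i^+$ and $h_i^-$ be its positive and negative parts. Choose a rational $\eta>0$ with $Dk\eta|h_i|\le1$ for all $i$.

To sample from $v*w$, choose a position $(i,j)$ uniformly and change at most that bit of $w$:

- a 0 becomes 1 with probability $Dk\eta\,v_{ik}\,h_i^+(v)$;
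- a 1 becomes 0 with probability $Dk\eta\,(1-v_{ik})\,h_i^-(v)$.

Then $w\mapsto\pi_\omega*w-w$ is the generator of a process in which the bits flip independently. In row $i$ the rates are $\eta\omega_i\mathbb Eh_i^+$ upwards and $\eta(1-\omega_i)\mathbb Eh_i^-$ downwards, with means taken under $\pi_\omega$. Consequently $\pi_{\hat\omega(t)}$ solves the differential equation in (1) provided that
$$\hat\omega_i'=\eta\,\hat\omega_i(1-\hat\omega_i)H_i(\hat\omega)=\eta\,(U_0U_i\Pi)(\hat\omega).$$

This holds for $\hat\omega(t)=\omega(\sigma(t))$, where $\sigma(0)=0$ and $\sigma'=\eta\,(U_0^2\Pi)(\omega(\sigma))$. The last expression is a bounded, continuous and positive function of $\sigma\in[0,\infty)$. So $\sigma$ exists for all times and tends to infinity. For $F=\{v:v_{11}=1\}$ the function $\pi_{\hat\omega(t)}(F)=\hat\omega_1(t)$ therefore follows the target. Its derivative tends to 0, since $\Pi$ contains the factor $1-\omega_D$.

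It remains to start from a point mass. Add a new element $v_0\notin F$ that acts as $\pi_{\hat\omega(0)}$ in either argument of $*$ and is never produced. In the trajectory from $v_0$ it has mass $\exp(-t)$. Redistributing this mass according to $\pi_{\hat\omega(0)}$ gives a solution of the previous equation, which must be $\pi_{\hat\omega(t)}$. So the output differs from $\hat\omega_1(t)$ by a constant multiple of $\exp(-t)$. □

## 4. Running a Mixing System on a Parse Tree

Fix a fork grammar and a mixing system. We would like to give each subtree a value in $V$ and apply $*$ at the forks. There are two obstacles.

First, $*$ needs random choices that are independent of the values. We draw them from special subtrees that take no part in computing the value. Second, the grammar behaves irregularly at short lengths. We cancel this irregularity by letting subtrees take part with suitable probabilities, which we now determine.

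Choose $N$ larger than $e$ and than the length of every right-hand side. Take it so large that for $l\ge N$ we have $P(r,l)=P(r)$, $l\in\Lambda_C$ for all $C$, $c_{\alpha,l}=l-e$, and $c_{\beta,l}=1$ for all linear rules $C\to\beta$.

Let $b_C=P(C\to\alpha)$, or 0 if there is no such rule. Let $L(z)$ be the matrix whose entry $L_{CC'}(z)$ is the sum of $P(r)z^{|uv|}$ over the linear rules $r=C\to uC'v$. Put
$$\varphi(z)=\sum_{k\ge0}L(z)^kb,\qquad a(z)=\sum_{i\in\Lambda_A}z^{d+i}.$$

**Lemma 3.** The series $\varphi_C$ converge in a disc of radius greater than 1, and $\varphi_C(1)=1$. There is a power series $K$ with non-negative rational coefficients such that, with $K_C=\varphi_CK$,

$$zK'-eK=aK_B,\qquad K_C=\sum_{C'}L_{CC'}K_{C'}+b_CK.\tag{3}$$

The function $z^{-e}K$ is analytic without zeros in the unit disc, and $(1-z)K(z)$ has a positive finite limit as $z\uparrow1$. For $l<N$ the coefficients $\theta(C,l)=[z^l]K_C$ lie in $[0,1]$ and vanish unless $l\in\Lambda_C$.

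*Proof.* By (F3), row $C$ of $L(1)$ sums to $1-b_C$. By (F4), $L(1)$ has spectral radius less than 1. This gives the claims on $\varphi=(I-L)^{-1}b$, whose coefficients are rational and non-negative.

Since $a(0)=0$ by (F1), we may set
$$K(z)=\kappa z^e\exp\int_0^z\frac{a(s)\varphi_B(s)}{s}\,ds,$$
where the rational $\kappa>0$ is so small that all $\theta(C,l)$ with $l<N$ are at most 1. Equations (3) follow directly. The integrand differs from $1/(1-s)$ by a bounded function on $[0,1)$, which gives the limit. The last claim follows from (F5), because $[z^j]\varphi_C>0$ only if the linear rules of some chain from $C$ introduce $j$ terminals. □

The *spine* of a tree is the path from the root that passes to the intermediate child at a linear rule and to the $B$-child at a fork. Let the first node of length less than $N$ on the spine have symbol $C$ and length $l$. The *weight* of the tree is $\theta(\Delta)=\theta(C,l)$.

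Choose a common denominator $m$ for all weights and all probabilities in the distributions $v*w$, and write $[m]=\{1,\dots,m\}$. Fix a map $\delta:V\times V\times[m]\to V$ such that $\delta(v,w,j)$ has distribution $v*w$ for uniform $j$.

**Lemma 4.** One can construct $m^2$ distinct $A$-trees with a common length $\ell\ge N$ and a common probability.

*Proof.* A chain from $A$, completed with two different divisions of a large length, gives distinct $A$-trees $\Delta'$ and $\Delta''$ of equal length. Form a spine from one chain from $A$, then $m^2-1$ copies of a chain from $B$, and then a fixed $B$-tree of length at least $N$. Attach $\Delta''$ at one of the $m^2$ forks of these chains and $\Delta'$ at the others.

The lengths along the chains are at least $N$ and do not depend on where $\Delta''$ is placed. So the $m^2$ resulting trees have the same length and the same positive probability. □

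We call these trees *primers*, index them by $Z=[m]\times[m]$, and denote their total probability by $\rho$.

**Definition 5.** The *seed* of a tree is the index of the topmost primer that is the $A$-subtree of a fork on its spine. If there is none, the seed is $\bot$. An $A$-tree $\Delta$ is *active* if it has a seed $(i,j)$ with $i\le m\theta(\Delta)$.

The *value* of a tree depends on its top rule.

- If the rule has no intermediate symbol, the value is $v_0$.
- If the rule is linear, the value is that of the subtree.
- At a fork whose subtrees have values $v$ and $w$, the value is $\delta(v,w,j)$ if the $A$-subtree is active with seed $(i,j)$. Otherwise it is $w$.

A tree is *accepted* if some fork on its spine has an active $A$-subtree and the topmost such subtree has its value in $F$.

A tree automaton can compute all of this. Its state holds the root symbol, weight, seed, value and acceptance of the current subtree, and the subtree itself if its length is at most $\ell$.

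A primer has no seed, since it would otherwise properly contain an $A$-tree of its own length, contradicting cycle-freeness. So primers are never active. At a fork the $A$-subtree can thus change the seed or the value of the $B$-subtree, but never both. This is what makes the following identity exact.

**Lemma 5.** Let $W_v(z)$ be the sum of $P(\Delta)z^{|\Delta|}$ over the active $A$-trees of value $v$, and let $\mu$ be the trajectory of the mixing system. There are smooth functions $h,\tau\ge0$ on $[0,1)$ and a constant $\lambda>0$ such that
$$W_v(z)=h(z)\,\mu_v(\tau(z))\qquad\text{for all }v\in V,$$
and both $(1-z)h(z)$ and $(1-z)\tau'(z)$ tend to $\lambda$ as $z\uparrow1$.

*Proof.* We use row vectors indexed by $(Z\cup\{\bot\})\times V$. Let $\langle\Delta\rangle$ be the unit vector for the seed and value of $\Delta$, and let $\xi_0$ be the one for $(\bot,v_0)$. A fork with subtrees $\Delta_1,\Delta_2$ has the vector $\langle\Delta_2\rangle M(\Delta_1)$, where the matrix $M(\Delta_1)$ depends only on $\Delta_1$. Define
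$$X_C=\sum_{C\text{-trees}}P(\Delta)\theta(\Delta)z^{|\Delta|}\langle\Delta\rangle,\qquad H=\sum_{A\text{-trees}}P(\Delta)z^{d+|\Delta|}M(\Delta).$$
Let $Y$ be the series with $[z^l]Y=[z^l]K\xi_0$ for $l<N$ and $[z^l]Y=[z^l](X_BH)/(l-e)$ for $l\ge N$. All these series have bounded coefficients. We claim that

$$zY'-eY=X_BH,\qquad X_C=\sum_{C'}L_{CC'}X_{C'}+b_CY.\tag{4}$$

For coefficients with $l\ge N$ the first equation is the definition of $Y$. The second is the decomposition by the top rule, since a tree of length at least $N$ inherits the weight of the next subtree on its spine.

Trees shorter than $N$ have seed $\bot$ and value $v_0$, and for such $A$-trees $M$ is the identity. By (F3) and Lemma 3 we therefore have $X_C\equiv K_C\xi_0$, $Y\equiv K\xi_0$ and $H\equiv aI$ modulo $z^N$. So for $l<N$ the equations (4) reduce to (3), and the claim holds.

The second equation gives $X_C=\varphi_CY$. Write $Y=K\xi$, where $\xi$ is analytic in the unit disc and $\xi(0)=\xi_0$. Then $X_C=K_C\xi$, and the first equations of (3) and (4) yield

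$$z\xi'=\varphi_B\,\xi\,(H-aI).\tag{5}$$

Exchanging the topmost primer along a spine for another primer preserves the probability, length, weight and value of the tree. Hence, among the seeded $A$-trees of given length, weight $\theta$ and value, the seed is uniform on $Z$. A fraction $\theta$ of their probability belongs to active trees, and among those the second coordinate of the seed is still uniform. It follows that

$$W_v=\sum_{\sigma\in Z}X_A(\sigma,v)=K_A\sum_{\sigma\in Z}\xi(\sigma,v)\tag{6}$$

and
$$H-aI=z^d\Big(\rho z^\ell(R-I)+\sum_vW_v\,(M_v-I)\Big).$$
Here $R$ replaces the seed by a uniform element of $Z$ and leaves the value alone. The matrix $M_v$ replaces the value $w$ by $v*w$ and leaves the seed alone.

Regard the $W_v$ as given functions. They vanish at 0 and $\ell\geq1$, so after division by $z$ Equation (5) is a linear system with continuous coefficients on $[0,1)$. Its matrix is the sum of a Markov generator acting on seeds and one acting on values, and $\xi_0$ is a product distribution. By uniqueness $\xi=\nu\otimes\tilde\mu$, where the probability distributions $\nu$ and $\tilde\mu$ solve the two separate systems.

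The system for the seeds gives
$$u(z):=\nu(z)(Z)=1-\exp\Big(-\rho\int_0^zs^{d+\ell-1}\varphi_B(s)\,ds\Big).$$
Put $h=K_Au$. Then (6) says $W_v=h\tilde\mu_v$, and the system for the values becomes
$$\tilde\mu'=z^{d-1}\varphi_B\,h\,(\tilde\mu*\tilde\mu-\tilde\mu),\qquad\tilde\mu(0)=v_0.$$
Thus $\tilde\mu=\mu\circ\tau$ with $\tau(z)=\int_0^zs^{d-1}\varphi_B(s)h(s)\,ds$. The two limits follow from Lemma 3, because $u(z)$ has a positive limit at 1. □

Lemma 5 describes an average over lengths. The acceptance rule lets us pass to individual lengths, because the uniform division at a fork is itself an average. The Tauberian step below is the classical argument of Karamata.

**Lemma 6.** Suppose the output satisfies $f'(t)\to0$, and let $g(x)=f(\tau(\exp(-1/x)))$. Then $g$ is slow and has the same lower and upper limits as $f$. Moreover $p_{C,n}=g(n)+o(1)$ for every intermediate symbol $C$.

*Proof.* By Lemma 5 the derivative of $\tau(\exp(-1/x))$ with respect to $\ln x$ tends to $\lambda$. So this continuous function tends to infinity, and the derivative of $g$ with respect to $\ln x$ tends to 0. This proves the claims on $g$.

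Let $w_i$ be the total probability of the active $A$-trees of length $i$, and $w_i^F$ that of those with value in $F$. For fixed $s>0$ and $z=\exp(-s/n)$, Lemma 5 gives
$$\int_0^\infty w^F_{\lfloor nx\rfloor}\exp(-sx)\,dx=\frac{1-z}{s}\,h(z)\,g(n/s)=\frac{\lambda g(n)}s+o(1).$$
So the uniformly bounded functions $x\mapsto w^F_{\lfloor nx\rfloor}-\lambda g(n)$ have integrals tending to 0 against every $\exp(-sx)$. These exponentials span a dense subspace of $L^1(0,\infty)$. Hence the same holds against the indicator function of $[0,1]$. Applying this also with $V$ in place of $F$, we obtain

$$\frac1n\sum_{i<n}w_i^F=\lambda g(n)+o(1),\qquad\frac1n\sum_{i<n}w_i=\lambda+o(1).\tag{7}$$

Let $\hat p_n$ be the probability of acceptance at length $n\ge N$, given that the top rule is a fork. Summing over the $n-e$ pairs $(i,j)\in\Lambda_A\times\Lambda_B$ with $i+j=n-d$, we have
$$\hat p_n-g(n)=\frac1{n-e}\sum_{(i,j)}\big(w_i^F-w_ig(n)\big)+\frac1{n-e}\sum_{(i,j)}(1-w_i)\big(p_{B,j}-g(n)\big).$$

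Put $E_C=\limsup_n|p_{C,n}-g(n)|$ and $E^*=\max_CE_C$. The first term on the right tends to 0 by (7). In the second, for fixed $\varepsilon>0$, the pairs with $j<\varepsilon n$ contribute at most $\varepsilon+o(1)$. For all other pairs $|p_{B,j}-g(n)|\le E^*+o(1)$ uniformly, since $g$ is slow. Using (7) again and letting $\varepsilon\to0$ gives
$$\limsup_n|\hat p_n-g(n)|\le(1-\lambda)E^*.$$

Decomposing by the top rule now yields the vector inequality $E\le L(1)E+(1-\lambda)E^*b$. The matrix $(I-L(1))^{-1}$ is non-negative, so $E_C\le(1-\lambda)E^*\varphi_C(1)=(1-\lambda)E^*$ for all $C$. Since $\lambda>0$, this forces $E^*=0$. □

**Theorem 7.** Every fork grammar is universal, whichever intermediate symbol is taken as its start symbol.

*Proof.* Given a target, compute the mixing system of Lemma 2, then $m$, $\delta$, the primers and the automaton of Definition 5. Lemma 6 applies. □

**Theorem 8.** Fix a universal cycle-free LSCFG satisfying (F2), for example a fork grammar.

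1. There is a tree automaton with $\liminf p_n=0$ and $\limsup p_n=1$ along every arithmetic progression. The averages $\frac1n\sum_{i\le n}p_i$ have the same lower and upper limit.
2. A real number in $[0,1]$ equals $\lim p_n$ for some tree automaton if and only if it is limit-computable, that is, the limit of a computable sequence of rationals.
3. No algorithm decides whether $p_n\to0$ or $p_n\to1$, even for automata that are promised to satisfy one of the two.
4. The set of automata for which $p_n$ converges and the set of those for which $p_n\to0$ are both $\Pi^0_3$-complete.

*Proof.* For 1 use the target $0,1,0,1,\dots$. A slow function has the same lower and upper limit along every arithmetic progression, and differs from its averages by $o(1)$.

By (F2) and cycle-freeness, $p_n$ is a rational number computable from $n$ and the automaton. This gives one direction of 2, and universality gives the other.

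For 3 let $q_k$ be 1 if a given Turing machine halts within $k$ steps, and 0 otherwise.

Both sets in 4 are $\Pi^0_3$ because $p_n$ is computable. Finiteness of a computably enumerable set is $\Sigma^0_2$-complete ([18]). So every $\Pi^0_3$ statement can be brought effectively into the form "all of $Q_1,Q_2,\dots$ are finite", with uniformly enumerable sets $Q_i$. Enumerate these sets in parallel, producing at most one element per step and idling infinitely often. Let $q_k=1/i$ if step $k$ produces a new element of $Q_i$, and $q_k=0$ otherwise. If all $Q_i$ are finite, then $q_k\to0$. Otherwise $\liminf q_k=0<\limsup q_k$. Universality turns this into a reduction to both sets. □

**Note 1.** The limits in part 2 include every computable real in $[0,1]$, and also non-computable ones such as Chaitin's halting probability.

## 5. Application

### 5.1. RNA Grammars

In dot-bracket notation the first three grammars of [3] are as follows. G2 is the grammar of Knudsen and Hein ([1]), and G3 gave the best length-dependent predictions in [3]. We leave out the emission of bases, which does not affect lengths.

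- G1: $S\to\bullet S\mid(S)S\mid\epsilon$.
- G2: $S\to LS\mid L$, $\quad L\to(F)\mid\bullet$, $\quad F\to(F)\mid LS$.
- G3: $S\to AS\mid\bullet S\mid\bullet\mid A$, $\quad A\to(A)\mid(R)$, $\quad R\to\bullet T\mid AT$, $\quad T\to\bullet T\mid AT\mid\bullet\mid A$.

Call a choice of probabilities *admissible* if it meets three conditions:

- it satisfies (F2);
- whenever a symbol can derive a word of length $l$ in the underlying grammar, those of its rules that can do so have total probability 1 at length $l$;
- $P(r)>0$ for every rule with an intermediate symbol on its right-hand side.

The relative frequency estimator of [3], used with a consistent partition into finitely many intervals, always meets the first two conditions. It meets the third if each such rule occurs in the training data with a length in the last interval.

**Theorem 9.** With any admissible probabilities, G1, G2 and G3 are universal. Hence Theorem 8 holds for them.

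*Proof.* The grammars are cycle-free. Induction over the pairs of symbol and length shows that $\Lambda_C$ is the set of lengths derivable in the underlying grammar, and that each of them has total probability 1. Table 1 lists the data for Definition 2.

**Table 1.** The parameters of the three fork grammars.

| Grammar | $\alpha$ | $d$ | Derivable lengths | $e$ |
|---|---|---|---|---|
| G1 | $(S)S$ | 2 | $\Lambda_S=\mathbb N$ | 1 |
| G2 | $LS$ | 0 | $\Lambda_S=[1,\infty)$, $\Lambda_F=[2,\infty)$, $\Lambda_L=\{1\}\cup[4,\infty)$ | 3 |
| G3 without $S$ | $AT$ | 0 | $\Lambda_T=[1,\infty)$, $\Lambda_R=[2,\infty)$, $\Lambda_A=[4,\infty)$ | 4 |

Conditions (F1) to (F4) are immediate. Condition (F5) needs attention only for the symbol $L$ of G2, and every chain from $L$ introduces at least two terminals. Theorem 7 thus covers G1, G2 and the $A$-trees of G3.

In G3, accept an $S$-tree if the $A$-subtree of its topmost rule $S\to AS$ or $S\to A$ exists and is accepted. Since $P(S\to\bullet S)<1$, such a rule occurs within the first $\sqrt n$ steps with probability tending to 1. If the length remaining at that point is $n'$, the $A$-subtree has length $n'$ or a uniform length in $[4,n'-1]$. So for every $\varepsilon>0$ its length $i$ is at least $\varepsilon n$ with probability at least $1-\varepsilon-o(1)$. Given such an $i$, it is accepted with probability $g(i)+o(1)=g(n)+o(1)$. Letting $\varepsilon\to0$ gives $p_n=g(n)+o(1)$. □

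### 5.2. Binary Search Trees

Consider the grammar $S\to aSS\mid\epsilon$, where at each length the only applicable rule has probability 1. Its parse trees of length $n$ are the binary trees with $n$ inner nodes. The size of the left subtree is uniform on $\{0,\dots,n-1\}$, and the two subtrees are independent given their sizes. This is the distribution of a random binary search tree. The grammar is a fork grammar with $d=1$ and $e=0$, so Theorems 7 and 8 give the following.

**Theorem 10.** On the shapes of random binary search trees with $n$ nodes, with left and right children distinguished, some monadic second-order sentence has probabilities with lower limit 0 and upper limit 1 along every arithmetic progression. The limiting probabilities of sentences are exactly the limit-computable reals in $[0,1]$. Deciding whether a regular tree language has limiting probability 0 is $\Pi^0_3$-complete.

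The last problem is the one solved in linear time for uniform trees in [8]. For binary search trees, no decidable criterion can replace the one given there.

## 6. Conclusions

For fork grammars, and for G1, G2 and G3 with admissible probabilities, finitely many length intervals do not make long structures settle. The only constraint on the lower and upper limits of a finite-state property is that they belong to a computable sequence.

The cause is the uniform division of lengths, rather than the variation of the rule probabilities. Indeed, the grammar of Section 5.2 never has a choice between rules. The factor $1/c_{\alpha,l}$ turns the algebraic equations of an SCFG into differential equations, in which $\ln n$ plays the role of time.

Our automata are large and depend on the probabilities of the grammar, and the results concern the limit $n\to\infty$. They make no claim about prediction quality at the lengths of real molecules.

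### 6.1. Open Questions

The proof of Lemma 5 uses the single branching right-hand side to obtain one common change of time. It does not cover the grammar G4 of [3], and it needs rational weights. We do not know whether these restrictions can be removed. We also leave open whether a limit law along residue classes holds for first-order properties, or for properties checked by a finite automaton reading the word instead of its parse tree.
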